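\documentclass{article}

\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\PROOF}{\noindent\textit{Proof: }}
\newcommand{\eps}{\varepsilon}
\newcommand{\fnn}{f_{\text{NN}}}
\newcommand{\fnsm}{f_{\text{NSM}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{NSM Approaches the Nearest Neighbor Regressor \\ at a Rate Set by the Convexity of the Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maddalena and Jones observed that a Nonlinear Set Membership (NSM) model built on a fixed dataset tends to the nearest neighbor regressor as its Lipschitz estimate $L$ grows. In this work, we determine the order of the worst-case discrepancy between the two models over all datasets, for every input norm and in every $\mathcal{L}^q$ space, $1\le q<\infty$. It is an explicit function of the modulus of convexity of the norm, and it tends to zero if and only if the norm is strictly convex. For the $\ell_p$ norm on $\mathbb{R}^d$, with $1<p<\infty$ and $d\ge2$, the relative discrepancy is of order $\min\{1,dL^\star/L\}^{1/\max\{q,p-1\}}$, where $L^\star$ is the true Lipschitz constant. The upper and lower bounds match up to a factor that depends only on $p$. For $p=1$ and $p=\infty$, convergence can fail even with two samples.
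\end{abstract}

\section{Introduction}

Controllers designed from data need models whose errors can be quantified. Among the non-parametric options, the Nonlinear Set Membership (NSM) method \cite{milanese} is one of the least demanding: it asks only for a bound $L$ on the Lipschitz constant of the target. Its prediction is the midpoint between the largest and the smallest $L$-Lipschitz functions that fit the data. The formula goes back to the extension theorem of McShane \cite{mcshane}, and it is also known as Lipschitz interpolation \cite{beliakov} and kinky inference \cite{calliess}. Recent analyses concentrate on recovering the ground-truth as noisy samples accumulate, see for instance \cite{huang,hong}.

Since the best constant $L^\star$ is rarely available, $L$ is usually chosen with a generous margin. The effect of this choice was studied by Maddalena and Jones \cite{mj}. Their main theorem states that, for a fixed dataset, the NSM model converges in $\mathcal{L}^2$ to the nearest neighbor (NN) regressor as $L\to\infty$. A related link between Lipschitz functions and the NN rule had appeared in classification \cite{luxburg}. The theorem in \cite{mj} gives no rate, and it does not say how the required $L$ depends on the samples or on the dimension. Its proof also needs the points with several nearest neighbors to form a null set, which is not always so for the $\ell_1$ and $\ell_\infty$ norms.

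Geometrically, the problem concerns the stability of Voronoi diagrams. Reem \cite{reem} proved stability under motions of separated sites in uniformly convex spaces, and Bansil and Kitagawa \cite{bansil} gave estimates for the cells of semi-discrete optimal transport, with constants that depend on the number of sites. In the Euclidean case, bounds valid for arbitrary sets of sites follow from convex analysis \cite{chazal,carlier}. To the best of our knowledge, none of these works settles the question faced by a user of the method: \textit{how large must $L/L^\star$ be for the NSM model to be close to the NN regressor, whatever the dataset?}

Contributions: We give upper and lower bounds on the worst-case $\mathcal{L}^q$ discrepancy for an arbitrary norm on $\mathbb{R}^d$. They are expressed through the modulus of convexity and match within a factor $Cd^{1/q}$ (Theorem~\ref{th.main}). Nothing is assumed about the number, the separation or the distribution of the samples. For the $\ell_p$ norms we also find the exact order in the dimension (Theorem~\ref{th.lp}). In the $\mathcal{L}^2$ setting of \cite{mj}, for $d\ge2$ and $L\ge dL^\star$, the worst-case relative discrepancy is of order
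\begin{equation*}
\left(\frac{dL^\star}{L}\right)^{1/2} \ \text{ if } 1<p\le3, \qquad\qquad
\left(\frac{dL^\star}{L}\right)^{1/(p-1)} \ \text{ if } 3\le p<\infty,
\end{equation*}
with no logarithmic loss at $p=3$. For $p\in\{1,\infty\}$ it does not tend to zero. We complement these results with a Euclidean bound having a small explicit constant, the order for a fixed dataset, and an exact formula in the univariate case.

\section{Preliminaries}

\textit{Notation}: We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$, and $|A|$ is the Lebesgue measure of a set $A$. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb{R}^d$, and $\|g\|_q\coloneqq(\int_X|g|^q\,dx)^{1/q}$ for $1\le q<\infty$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. Subsets of $\mathbb{R}^d$ are called \textit{periodic} if they are invariant under a common full-rank lattice. The \textit{density} of such a set is the fraction of a fundamental domain that it occupies.

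\begin{assumption}
\label{as.domain}
The domain $X\subset\mathbb{R}^d$ is compact and convex, with non-empty interior. Except in Proposition~\ref{prop.uni}, $d\ge2$.
\end{assumption}

Our upper bounds can be used on any other compact domain by applying them to a convex body that contains it.
\bigbreak

\noindent\textit{The dataset:} Let $f:X\to\mathbb{R}$ have best Lipschitz constant $L^\star\in(0,\infty)$, and let $D=\{x_n,y_n\}_{n\in[N]}$ consist of distinct points $x_n\in X$ with labels $y_n=f(x_n)$. We set
\begin{equation*}
r_n(x)\coloneqq\|x-x_n\|,\qquad r(x)\coloneqq\min_{n\in[N]}r_n(x),\qquad \omega_n(x)\coloneqq\frac{x-x_n}{r_n(x)}\quad(x\ne x_n).
\end{equation*}
The argument $x$ is often omitted, and sets such as $\{r\ge1\}$ are understood as subsets of $X$.
\bigbreak

\noindent\textit{The two regressors:} The NN regressor is $\fnn(x)\coloneqq y_i$, where $i$ is an index with $r_i(x)=r(x)$, selected by any measurable rule. Given $L\ge L^\star$, the NSM regressor is
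\begin{equation*}
\fnsm\coloneqq\tfrac12\big(\,\overline f+\underline f\,\big),\qquad
\overline f\coloneqq\min_{n\in[N]}(y_n+Lr_n),\qquad
\underline f\coloneqq\max_{n\in[N]}(y_n-Lr_n).
\end{equation*}
We write $e\coloneqq\fnn-\fnsm$ and $\eps\coloneqq L^\star/L\in(0,1]$.
\bigbreak

\noindent\textit{The worst-case discrepancy:} For a given domain and norm, define
\begin{equation}
\label{eq.E}
\mathcal{E}_q(\eps)\coloneqq\sup\frac{\|\fnn-\fnsm\|_q}{L^\star\|r\|_q},\qquad L=L^\star/\eps,
\end{equation}
where the supremum runs over all ground-truths, datasets and selection rules. The denominator is the best $\mathcal{L}^q$ error that a method can guarantee from these sample locations. Indeed, $|f-\fnn|\le L^\star r$, while the two functions $\pm L^\star r$ produce the same labels.

The ratio in \eqref{eq.E} is unchanged if $f$ is multiplied by a positive number. Hence \textit{in all proofs we take $L^\star=1$ and $L=1/\eps$}. It is also unchanged if the inputs are translated, or if inputs and labels are dilated by a common factor. Any labels with $|y_n-y_m|\le\|x_n-x_m\|$ are admissible, since they are generated by $\min_n(y_n+r_n)$, whose best constant is one.
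\bigbreak

\noindent\textit{The modulus of convexity:} For $\lambda\in[0,2]$, let
\begin{equation}
\label{eq.delta}
\delta(\lambda)\coloneqq\min\Big\{1-\tfrac12\|u_0+u_1\| \;:\; \|u_0\|=\|u_1\|=1,\ \|u_0-u_1\|\ge\lambda\Big\}.
\end{equation}
This function is non-decreasing, and it is positive on $(0,2]$ exactly when the norm is strictly convex. Three classical facts will be used. By Nordlander's theorem \cite{nordlander}, $\delta(\lambda)\le1-\sqrt{1-\lambda^2/4}$, so that
\begin{equation}
\label{eq.nord}
\delta(\lambda)\le\lambda^2/7,\qquad 0\le\lambda\le1.
\end{equation}
By Figiel's theorem \cite{figiel} (see also \cite[Proposition 1.2]{guirao}),
\begin{equation}
\label{eq.figiel}
\delta(\lambda)/\lambda^2\le C\,\delta(\mu)/\mu^2,\qquad 0<\lambda\le\mu\le2.
\end{equation}
Finally, the $\ell_p$ norms satisfy \cite{clarkson,bcl}
\begin{equation}
\label{eq.lpmod}
\delta(\lambda)\ge\frac{p-1}{8}\,\lambda^2\quad(1<p\le2),\qquad\qquad
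\delta(\lambda)\ge\frac{\lambda^p}{p\,2^p}\quad(2\le p<\infty).
\end{equation}
Put $\psi(\lambda)\coloneqq\delta(\lambda)/\lambda$ and $\psi(0)\coloneqq0$. With the convention $t/0=\infty$, the convergence rate will be given by
\begin{equation}
\label{eq.Theta}
\Theta_q(t)\coloneqq\sup_{0<\lambda\le1}\ \lambda\,\min\Big\{1,\frac{t}{\psi(\lambda)}\Big\}^{1/q},\qquad t>0.
\end{equation}

\section{Theoretical results}

\subsection{Main findings}

A discrepancy at $x$ can only be caused by a sample that is almost as close as the nearest one and has a different label. The first proposition makes this precise.

\begin{proposition}
\label{prop.point}
Let $L^\star=1$ and let $i$ be the index selected by the NN rule at $x$. Then
\begin{equation}
\label{eq.point}
2|e(x)|\ \le\ \max_{n\in[N]}\Big\{|y_n-y_i|-\frac{r_n-r}{\eps}\Big\}\ \le\ 2r.
\end{equation}
If the labels take exactly two values, which differ by $\Lambda$, and $\rho_0,\rho_1$ are the distances from $x$ to the two classes of samples, then, regardless of the selection rule,
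\begin{equation}
\label{eq.two}
2|e(x)|=\big(\Lambda-|\rho_0-\rho_1|/\eps\big)_+.
\end{equation}
\end{proposition}

\PROOF
Let $\alpha_\pm\coloneqq\max_n\{\pm(y_i-y_n)-(r_n-r)/\eps\}$. Taking $n=i$ shows that $\alpha_\pm\ge0$. We have $\overline f=y_i+r/\eps-\alpha_+$ and $\underline f=y_i-r/\eps+\alpha_-$, hence $2e=\alpha_+-\alpha_-$. This gives the first inequality. The second follows from $|y_n-y_i|\le 2r+(r_n-r)$ and $\eps\le1$. With two label values, one of $\alpha_\pm$ is zero and the other is the right-hand side of \eqref{eq.two}. \QEDB
\bigbreak

To bound $e$ from above, we introduce auxiliary weighted Voronoi diagrams and count their near-ties in two ways. For all sufficiently small weights, the near-ties occupy little volume. For suitable random weights, every point with a large discrepancy has a definite chance of being a near-tie.

\begin{definition}
\label{def.F}
Given $w\in\mathbb{R}^N$, the \emph{winner} at $x$ is the smallest index that minimizes $r_n(x)+w_n$. Let $\mathtt{W}^n$ be the set of points of $X$ with winner $n$. The set of \emph{near-ties} $\mathtt{F}_\eps(w)$ consists of the points $x\in X$ with $r(x)\ge1$ whose winner $n$ satisfies, for some $m\in[N]$,
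\begin{equation}
\label{eq.F}
(r_m+w_m)-(r_n+w_n)<2\eps\,\delta(\|\omega_n-\omega_m\|).
\end{equation}
\end{definition}

\begin{proposition}
\label{prop.shell}
If $0<\eps\le1$ and $|w_n-w_m|\le1/4$ for all $n,m$, then $|\mathtt{F}_\eps(w)|\le2d\eps\,|\{r\ge1/4\}|$.
\end{proposition}

\PROOF
Moving a point of $X$ straight toward $x_n$ keeps it in $X$ and decreases $r_n$ at least as much as any other $r_m$. Hence each ray from $x_n$ that meets $\mathtt{W}^n$ does so in an initial segment. Let $x\in\mathtt{W}^n\cap\mathtt{F}_\eps(w)$, take $m$ as in \eqref{eq.F}, and set $x'=x+\eps\omega_n$. Then $r_n(x')=r_n+\eps$ and, since $r_m\ge1\ge\eps$,
\begin{equation*}
r_m(x')=\|(r_m-\eps)\omega_m+\eps(\omega_m+\omega_n)\|\le r_m+\eps-2\eps\,\delta(\|\omega_n-\omega_m\|).
\end{equation*}
By \eqref{eq.F}, $x'\notin\mathtt{W}^n$. Thus a segment of length $R$ contains no near-ties if $R<1$, and otherwise contains them only where $R-\eps\le r_n\le R$. For $R\ge1$,
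\begin{equation*}
R^d-(R-\eps)^d\le d\eps R^d\le2d\eps\,(R^d-2^{-d}).
\end{equation*}
Integration in polar coordinates about $x_n$ gives $|\mathtt{W}^n\cap\mathtt{F}_\eps(w)|\le2d\eps\,|\mathtt{W}^n\cap\{r_n\ge1/2\}|$. On $\mathtt{W}^n$ we have $r\ge r_n-1/4$. The claim follows by summing over the disjoint cells. \QEDB
\bigbreak

The random weights are sums of square waves evaluated at the \textit{labels}. Let $\mathcal{A}$ be the set of numbers $2^k$, $k\in\mathbb{Z}$, that do not exceed $1/(8\eps)$, and let $\chi(t)\in\{0,1\}$ be the parity of $\lfloor t\rfloor$. For $a\in\mathcal{A}$, take $g_a$ uniform on $[-1,1]$ and $\tau_a$ uniform on $[0,1]$, all independent, and define
\begin{equation}
\label{eq.w}
w_n\coloneqq\eps\sum_{a\in\mathcal{A}}a\,g_a\,\chi(y_n/a+\tau_a).
\end{equation}
The wave $y\mapsto\chi(y/a+\tau_a)$ jumps on a grid of spacing $a$ with a uniformly distributed offset. We always have $|w_n-w_m|\le\eps\sum_{a\in\mathcal{A}}a\le1/4$, and this remains true if a scale is left out of the sum.

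\begin{proposition}
\label{prop.random}
Let $L^\star=1$ and $\eps\le10^{-10}$. If $x\in X$ satisfies $1\le r(x)<2$ and $|e(x)|\ge\eps$, then
\begin{equation*}
\mathbb{P}\big(x\in\mathtt{F}_\eps(w)\big)\ge c\,\psi\big(|e(x)|/24\big).
\end{equation*}
\end{proposition}

\PROOF
We first select a scale $a_*$ that depends on $x$ but not on the random variables. We then reveal, in this order, the other scales, the offset $\tau_{a_*}$, and the amplitude $g_{a_*}$.

\smallskip
\textit{Step 1: Choice of the scale.} Let $i$ be the index selected by the NN rule, and put $E_k\coloneqq r_k-r$, $\Lambda_k\coloneqq|y_k-y_i|$ and $J\coloneqq\{k\in[N]:E_k\le1\}$. Since $\Lambda_k\le4+E_k$, we have $\Lambda_k\le5$ on $J$. By \eqref{eq.point}, some index $j_0$ satisfies $\Lambda_{j_0}\ge2|e|$ and $E_{j_0}\le\eps\Lambda_{j_0}\le\eps(4+E_{j_0})$. In particular $j_0\in J$.

Let $h$ be the smallest positive number such that
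\begin{equation}
\label{eq.touch}
80\,\eps h\big((\Lambda_k/h)^{3/2}-1\big)\le E_k,\qquad\forall k\in J.
\end{equation}
If $\Lambda_k=0$ the condition always holds. Otherwise its left-hand side decreases continuously from $+\infty$ to $-\infty$ as $h$ grows. Hence $h$ exists, and equality holds for some $j\in J$. The condition for $k=j_0$ fails at the value $\Lambda_{j_0}/2$, and therefore $h\ge|e|\ge\eps$. Set
\begin{equation*}
s\coloneqq\Lambda_j/h,\qquad T\coloneqq80\,\eps hs^{3/2}=E_j+80\,\eps h.
\end{equation*}
From $E_j\ge0$ we get $s\ge1$, and from $sh\le5$ we get $s\le5/\eps$. Consequently
\begin{equation}
\label{eq.T}
80\,\eps sh\ \le\ T\ \le\ 80\sqrt{5\eps}\,sh\ \le\ \frac{sh}{320}\ \le\ \frac1{64}.
\end{equation}
Let $a_*$ be the power of two with $4T\le\eps a_*<8T$. By \eqref{eq.T}, $a_*\in\mathcal{A}$ and
\begin{equation}
\label{eq.astar}
320\,sh\le a_*<640\,hs^{3/2}.
\end{equation}

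\smallskip
\textit{Step 2: The other scales.} Let $w'$ be the sum \eqref{eq.w} without the scale $a_*$. Let $\mathcal{G}$ be the event that, for every $a\in\mathcal{A}\setminus\{a_*\}$ with $a>20h$, the wave of scale $a$ has no jump within distance $h\,(a/(20h))^{2/3}$ of $y_i$. A given scale violates this with probability at most $\frac1{10}(a/(20h))^{-1/3}$, so
\begin{equation*}
\mathbb{P}(\mathcal{G})\ge1-\frac{1}{10\,(1-2^{-1/3})}\ge\frac12.
\end{equation*}
Fix an outcome of these scales in $\mathcal{G}$. A scale $a$ contributes at most $\eps a$ to $|w'_k-w'_i|$, and it contributes nothing unless $a\le20h\max\{1,(\Lambda_k/h)^{3/2}\}$. Summing the geometric series and using \eqref{eq.touch}, we obtain for $k\in J$
\begin{equation*}
|w'_k-w'_i|\le40\,\eps h\max\{1,(\Lambda_k/h)^{3/2}\}\le E_k/2+40\,\eps h.
\end{equation*}
For $k\notin J$ we have directly $|w'_k-w'_i|\le1/4\le E_k/2$. The scores $b_k\coloneqq E_k+w'_k-w'_i$ therefore satisfy
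\begin{equation}
\label{eq.b}
b_k\ge\frac{E_k}{2}-40\,\eps h\ge\frac{E_k-T}{2}\quad\forall k\in[N],\qquad b_i=0,\qquad b_j\le\frac{3T}{2}.
\end{equation}
Let $n$ be the smallest index that minimizes $b_k$. As $b_n\le0$, we have $E_n\le80\,\eps h\le T$. So $n\in J$, and \eqref{eq.touch} gives $\Lambda_n\le2h$. Since $|y_j-y_i|=sh$, there is an index $j'\in\{i,j\}$ with
\begin{equation*}
sh/2\le|y_{j'}-y_n|\le3sh.
\end{equation*}

\smallskip
\textit{Step 3: The offset.} With probability $|y_{j'}-y_n|/(2a_*)\ge sh/(4a_*)$, the wave of scale $a_*$ has a jump strictly between $(y_n+y_{j'})/2$ and $y_{j'}$. Fix such an offset, and color each index $k$ by $\chi(y_k/a_*+\tau_{a_*})$. Consecutive jumps are at least $320\,sh$ apart. Hence $n$ and $j'$ have different colors, and no jump lies within distance $sh/4$ of $y_n$.

Let $m$ be the smallest index that minimizes $b_k$ among those colored differently from $n$. Then $|y_m-y_n|\ge sh/4$. By \eqref{eq.b} and $b_m\le b_{j'}$,
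\begin{equation}
\label{eq.nm}
-T/2\le b_n\le b_m\le3T/2,\qquad 0\le E_n,E_m\le4T.
\end{equation}
In view of \eqref{eq.T}, $r_n\le3$ and $|r_n-r_m|\le4T\le sh/8$. The Lipschitz property of the labels gives
\begin{equation*}
sh/4\le\|x_n-x_m\|=\|r_n\omega_n-r_m\omega_m\|\le3\|\omega_n-\omega_m\|+sh/8,
\end{equation*}
that is, $\|\omega_n-\omega_m\|\ge sh/24$.

\smallskip
\textit{Step 4: The amplitude.} The term of scale $a_*$ shifts all weights of one color by the same amount. Thus, whatever the value of $g_{a_*}$, the winner at $x$ is $n$ or $m$. The difference
\begin{equation*}
Z\coloneqq(r_m+w_m)-(r_n+w_n)=b_m-b_n\pm\eps a_*g_{a_*}
\end{equation*}
is uniform on an interval of length $2\eps a_*$. This interval contains $[-2T,2T]$, by \eqref{eq.nm} and $\eps a_*\ge4T$. If $|Z|<2\eps\,\delta(sh/24)$, then $x\in\mathtt{F}_\eps(w)$. The threshold is at most $2T$ by \eqref{eq.nord} and \eqref{eq.T}, so this happens with conditional probability $2\delta(sh/24)/a_*$.

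Multiplying the three probabilities and using \eqref{eq.astar}, we find
\begin{equation*}
\mathbb{P}\big(x\in\mathtt{F}_\eps(w)\big)\ \ge\ \frac12\cdot\frac{sh}{4a_*}\cdot\frac{2\delta(sh/24)}{a_*}\ \ge\ c\,h\,\frac{\delta(sh/24)}{(sh)^2}.
\end{equation*}
Since $sh\ge h\ge|e|$, inequality \eqref{eq.figiel} bounds the last expression from below by $c\,\psi(|e|/24)$. \QEDB
\bigbreak

Comparing the two counts yields an integral inequality from which the upper bound follows for every $q$.

\begin{proposition}
\label{prop.key}
Let $L^\star=1$. For all $\eps\in(0,1]$ and $R>0$,
\begin{equation*}
\int_{\{R\le r<2R\}}\psi\Big(\frac{|e(x)|}{24R}\Big)\,dx\ \le\ C\,d\eps\,|\{r\ge R/4\}|.
\end{equation*}
\end{proposition}

\PROOF
After dilating inputs and labels we may take $R=1$. By \eqref{eq.point} and \eqref{eq.nord}, the integrand is at most $|e|/24\le1$. This settles the case $\eps>10^{-10}$, as well as the contribution of the points with $|e|<\eps$. By Proposition~\ref{prop.random} and Fubini's theorem, the remaining points contribute at most $C\,\mathbb{E}|\mathtt{F}_\eps(w)|$. Proposition~\ref{prop.shell} applies to every realization of $w$ and concludes the proof. \QEDB
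\bigbreak

The lower bounds will come from periodic configurations with two labels. The next proposition turns them into finite datasets in $X$.

\begin{proposition}
\label{prop.transfer}
Let $S_0,S_1\subset\mathbb{R}^d$ be non-empty, closed, periodic sets at distance at least $\Lambda>0$ from each other, and let $\rho_0,\rho_1$ be their distance functions. Suppose that $\min\{\rho_0,\rho_1\}\le R$ everywhere and that $G\coloneqq\{x\in\mathbb{R}^d:|\rho_0-\rho_1|\le\eps\Lambda/4\}$ has density at least $\kappa$. Then $\mathcal{E}_q(\eps)\ge\Lambda\kappa^{1/q}/(4R)$.
\end{proposition}

\PROOF
We may assume that $X$ contains a ball of radius $\gamma>0$ about the origin, and we may replace $X$ by $MX$ for any $M>0$. By periodicity, $\rho_0$ and $\rho_1$ are bounded by some $K$. For large $M$, convexity implies that $MX$ contains the ball of radius $K$ about each point of $X_M\coloneqq(M-K/\gamma)X$.

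Fix $0<\eta\le\eps\Lambda/4$. For $j=0,1$, take a finite $\eta$-net of $S_j\cap MX$ and give its points the label $j\Lambda$. These labels are admissible. On $X_M$, the distance to the samples of class $j$ lies in $[\rho_j,\rho_j+\eta]$. Hence $r\le R+\eta$ on $X_M$, and $|e|\ge\Lambda/4$ on $G\cap X_M$ by \eqref{eq.two}. Every point of $MX$ is within a distance of $X_M$ that does not depend on $M$, so $r$ is bounded on $MX$ uniformly in $M$. As $M\to\infty$, $|X_M|/|MX|$ tends to one and $|G\cap X_M|/|X_M|$ tends to the density of $G$. Thus $\mathcal{E}_q(\eps)\ge\Lambda\kappa^{1/q}/(4(R+\eta))$, and it remains to let $\eta\to0$. \QEDB
\bigbreak

We can now state the main theorem. Its lower bound arranges the samples in layers parallel to the flattest chord of the unit sphere.

\begin{theorem}
\label{th.main}
There are absolute constants $c,C>0$ such that, for every norm on $\mathbb{R}^d$, every domain as in Assumption~\ref{as.domain}, every $1\le q<\infty$ and every $0<\eps\le1$,
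\begin{equation}
\label{eq.main}
c\,\Theta_q(\eps)\ \le\ \mathcal{E}_q(\eps)\ \le\ C\,\Theta_q(d\eps)\ \le\ C\,d^{1/q}\,\Theta_q(\eps).
\end{equation}
In particular, $\mathcal{E}_q(\eps)\to0$ as $\eps\to0$ if and only if the norm is strictly convex.
\end{theorem}

\PROOF
The last inequality in \eqref{eq.main} is immediate from \eqref{eq.Theta}.

\smallskip
\textit{Upper bound.} Write $\Theta=\Theta_q(d\eps)$. By \eqref{eq.Theta}, $\lambda^q\le\Theta^q\big(1+\psi(\lambda)/(d\eps)\big)$ for all $\lambda\in[0,1]$. On $\{R\le r<2R\}$ we may take $\lambda=|e|/(24R)$, and Proposition~\ref{prop.key} gives
\begin{equation*}
\int_{\{R\le r<2R\}}|e|^q\,dx\le C\,(24R\,\Theta)^q\,|\{r\ge R/4\}|.
\end{equation*}
Now sum over $R=2^k$, $k\in\mathbb{Z}$. At each point, $\sum_{R\le4r}R^q\le2(4r)^q$. Therefore $\|e\|_q^q\le C\,(96\,\Theta)^q\|r\|_q^q$, as required.

\smallskip
\textit{Lower bound.} Fix $\lambda\in(0,1]$ and write $\delta=\delta(\lambda)\le1/7$. Let $u_0,u_1$ attain the minimum in \eqref{eq.delta}, and put $v\coloneqq(u_1-u_0)/\|u_1-u_0\|$. A point $z$ of the segment $[u_0,u_1]$ satisfies
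\begin{equation*}
\|z\|\ge\|u_0+u_1\|-\|u_0+u_1-z\|\ge1-2\delta.
\end{equation*}
On the rest of the line through $u_0$ and $u_1$, the norm is at least one by convexity. The Hahn--Banach theorem thus provides linear functionals $\zeta$ and $\varphi$ of dual norm one with
\begin{equation*}
\zeta(u_0)=\zeta(u_1)\eqqcolon\mu\in[1-2\delta,1],\qquad\varphi(v)=1.
\end{equation*}
Take a unit vector $u$ with $\zeta(u)=1$ and let $v'\coloneqq u-\varphi(u)v$. Then $\zeta(v')=1$, $\varphi(v')=0$ and $\|v'\|\le2$. For $|t|\le12\delta$, define
\begin{equation*}
S_0\coloneqq\{z\in\mathbb{R}^d:\zeta(z)\in12\mathbb{Z},\ \varphi(z)\in\lambda\mathbb{Z}\},\qquad S_1^t\coloneqq S_0+\tfrac\lambda2v-tv',
\end{equation*}
with distance functions $\rho_0$ and $\rho_1^t$. These sets are invariant under the lattice generated by $12v'$, $\lambda v$ and a basis of $\ker\zeta\cap\ker\varphi$. The values of $\varphi$ show that they are at distance at least $\Lambda\coloneqq\lambda/2$. Moving first along $u$ and then along $v$ shows that $\rho_0\le7$.

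Suppose that $h\coloneqq\zeta(x)\in[1,6]$. The segment $x-(h/\mu)[u_0,u_1]$ lies in $\ker\zeta$, and $\varphi$ varies by at least $\lambda$ along it, so it meets $S_0$. Hence
\begin{equation}
\label{eq.layer}
h\le\rho_0(x)\le h/\mu,\qquad\text{and}\qquad h/\mu\le h+12\delta\ \text{ if } h\le4.
\end{equation}
Now let $h\in[3,4]$. The function $t\mapsto\rho_1^t(x)=\rho_0(x-\frac\lambda2v+tv')$ is $2$-Lipschitz. By \eqref{eq.layer}, it is at most $h\le\rho_0(x)$ at $t=-12\delta$, and at least $h+12\delta\ge\rho_0(x)$ at $t=12\delta$. It therefore equals $\rho_0(x)$ for some $t$. If $\delta>0$, it follows that $|\rho_0(x)-\rho_1^t(x)|\le\eps\Lambda/4$ for a fraction at least $\min\{1,\eps\lambda/(384\delta)\}$ of the values of $t$. If $\delta=0$, the same inequality holds for the only value $t=0$.

The set where $\zeta\in[3,4]+12\mathbb{Z}$ has density $1/12$. By Fubini's theorem, for some $t$ the hypotheses of Proposition~\ref{prop.transfer} hold with $R=7$ and $\kappa=\frac1{12}\min\{1,\eps/(384\,\psi(\lambda))\}$. We obtain $\mathcal{E}_q(\eps)\ge c\lambda\min\{1,\eps/\psi(\lambda)\}^{1/q}$, and take the supremum over $\lambda$.

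\smallskip
\textit{Convergence.} If the norm is strictly convex, then $\Theta_q(\eps)\le\max\{\lambda_0,(\eps/\delta(\lambda_0))^{1/q}\}$ for every $\lambda_0\in(0,1]$, so $\Theta_q(\eps)\to0$. Otherwise $\delta(\lambda_0)=0$ for some $\lambda_0\in(0,1]$, and $\Theta_q(\eps)\ge\lambda_0$ for all $\eps$. \QEDB
\bigbreak

The layered construction uses only two directions. To show that the factor $d$ in \eqref{eq.main} is needed, we use a packing that fills the whole space.

\begin{proposition}
\label{prop.pack}
For every norm on $\mathbb{R}^k$, $k\ge1$, and every $0<s\le1/4$, there are non-empty, closed, periodic sets $P_0,P_1$ at distance at least one from each other, whose distance functions $\sigma_0,\sigma_1$ satisfy $\min\{\sigma_0,\sigma_1\}\le1$ everywhere and $|\sigma_0-\sigma_1|\le4s$ on a set of density at least $\frac14\min\{1,ks\}$.
\end{proposition}

\PROOF
Take a full-rank lattice whose non-zero vectors have norm greater than three. Let $P$ be maximal among the sets invariant under it whose points are at mutual distances at least one. Then $P$ consists of finitely many orbits. Every point is within distance one of $P$, since otherwise its orbit could be added.

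For $z\in P$, let $U_z$ be the set of points $x$ with $\|x-z'\|>\|x-z\|+4s$ for all $z'\in P\setminus\{z\}$. Dilating $U_z$ about $z$ by the factor $1+2s$ moves its points by at most $2s$, so $z$ remains their unique nearest point in $P$. The dilated sets are thus disjoint, and $U\coloneqq\bigcup_zU_z$ has density at most $(1+2s)^{-k}\le1/(1+2ks)$. Its complement has density at least $\frac12\min\{1,ks\}$.

For $x\notin U$, the distances to the two nearest points of $P$ differ by at most $4s$. These two points are at most $2+4s\le3$ apart, so they lie in different orbits. Assign each orbit to $P_0$ or $P_1$ by an independent fair coin. The two points then fall in different classes with probability $1/2$. Averaging over a fundamental domain shows that some assignment has the required properties. \QEDB

\begin{theorem}
\label{th.lp}
Let $\|\cdot\|$ be the $\ell_p$ norm, $1<p<\infty$, and let $\theta\coloneqq\max\{q,p-1\}$. For every domain as in Assumption~\ref{as.domain}, every $1\le q<\infty$ and every $0<\eps\le1$,
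\begin{equation*}
c\,\min\{1,d\eps\}^{1/\theta}\ \le\ \mathcal{E}_q(\eps)\ \le\ \frac{C}{\min\{1,p-1\}}\,\min\{1,d\eps\}^{1/\theta}.
\end{equation*}
Moreover, $\mathcal{E}_q(\eps)\ge c\min\{1,d\eps\}^{1/q}$ for every norm.
\end{theorem}

\PROOF
By \eqref{eq.lpmod}, $\psi(\lambda)\ge\lambda^\theta/K$ on $(0,1]$, where $K=8/(p-1)$ for $p\le2$ and $K=p\,2^p$ for $p\ge2$. In both cases $K^{1/\theta}\le8/\min\{1,p-1\}$. Since $\theta\ge q$,
\begin{equation*}
\lambda\min\{1,t/\psi(\lambda)\}^{1/q}\le\lambda\min\{1,t/\psi(\lambda)\}^{1/\theta}\le\min\{1,(Kt)^{1/\theta}\}.
\end{equation*}
The upper bound now follows from Theorem~\ref{th.main}.

For any norm, apply Proposition~\ref{prop.pack} with $k=d$ and $s=\eps/16$, and then Proposition~\ref{prop.transfer} with $\Lambda=R=1$. This proves the last assertion, which is also the lower bound when $\theta=q$.

It remains to treat $\theta=p-1>q$. Apply Proposition~\ref{prop.pack} to the $\ell_p$ norm with $k=d-1$ and $s=1/(4k)$, and define
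\begin{equation*}
\lambda\coloneqq\tfrac12\min\{1,k\eps/4\}^{1/(p-1)},\qquad S_j\coloneqq\lambda P_j\times4\mathbb{Z},\quad j=0,1.
\end{equation*}
These sets are at distance at least $\lambda$, and $\min\{\rho_0,\rho_1\}\le3$. Consider the points $x=(\lambda z,h)$ with $h\in[1,2]$ and $|\sigma_0(z)-\sigma_1(z)|\le1/k$. Together with their translates by $\{0\}\times4\mathbb{Z}$, they form a set of density at least $1/64$. At such a point $\sigma_j(z)\le2$ and $\rho_j(x)=(h^p+(\lambda\sigma_j(z))^p)^{1/p}$. The derivative of $t\mapsto(h^p+t^p)^{1/p}$ lies in $[0,t^{p-1}]$ for $t\ge0$, so
\begin{equation*}
|\rho_0(x)-\rho_1(x)|\le(2\lambda)^{p-1}\lambda/k\le\eps\lambda/4.
\end{equation*}
Proposition~\ref{prop.transfer} gives $\mathcal{E}_q(\eps)\ge c\lambda$. Finally, $\lambda\ge\frac1{16}\min\{1,d\eps\}^{1/(p-1)}$ because $k\ge d/2$ and $p>2$. \QEDB

\subsection{Additional analysis}

The absolute constants produced by Proposition~\ref{prop.random} are far too large for numerical use. For the Euclidean norm and $q>1$, a direct argument gives a small one.

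\begin{theorem}
\label{th.euclid}
Let $\|\cdot\|$ be the Euclidean norm, $q>1$ and $L>L^\star$. For every dataset,
\begin{equation*}
\|\fnn-\fnsm\|_q\le\left(\frac{q\,(d+q)}{4(q-1)}\cdot\frac{L^\star}{L-L^\star}\right)^{1/q}L^\star\|r\|_q.
\end{equation*}
\end{theorem}

\PROOF
The Voronoi cells $\mathtt{C}^i\coloneqq\{r_i=r\}$ are convex and overlap in null sets. For $0<t<1$, let $\mathtt{C}^i_t\coloneqq x_i+(1-t)(\mathtt{C}^i-x_i)$. Under the probability measure $\nu$ proportional to $r^q\,dx$, the union of these shrunken cells has measure $(1-t)^{d+q}\ge1-(d+q)t$.

If $x\in\mathtt{C}^i_t$, then $2\langle x-x_i,x_n-x_i\rangle\le(1-t)\|x_n-x_i\|^2$, and so $r_n^2-r^2\ge t\|x_n-x_i\|^2$ for every $n$. Suppose in addition that $|e(x)|\ge\lambda r(x)>0$, where $0<\lambda\le1$. By \eqref{eq.point}, some $n$ satisfies $0\le r_n-r\le\eps(\Delta-2\lambda r)$ with $\Delta\coloneqq\|x_n-x_i\|$. Setting $z\coloneqq1-2\lambda r/\Delta\in[0,1)$, we get
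\begin{equation*}
t\le\frac{(r_n-r)(r_n+r)}{\Delta^2}\le\eps z\Big(\frac{1-z}{\lambda}+\eps z\Big)\le\frac\eps\lambda\,z\big(1-(1-\eps)z\big)\le\frac{\eps}{4\lambda(1-\eps)}.
\end{equation*}
For any larger $t$, the shrunken cells therefore contain no such point. Hence $\nu(|e|\ge\lambda r)\le(d+q)\eps/(4\lambda(1-\eps))$. As $|e|\le r$, integrating this against $q\lambda^{q-1}d\lambda$ over $(0,1]$ bounds $\|e\|_q^q/\|r\|_q^q$ by the stated quantity. \QEDB
\bigbreak

We next return to the setting of \cite{mj}, in which the dataset does not change with $L$.

\begin{theorem}
\label{th.fixed}
Fix a strictly convex norm, a domain, an exponent $q$, and a dataset whose labels are not all equal. There are $0<c_D\le C_D<\infty$, depending on these choices, such that $c_DL^{-1/q}\le\|e\|_q\le C_DL^{-1/q}$ for all large $L$.
\end{theorem}

\PROOF
Dilate so that the samples are at mutual distances at least four. Let $\Gamma$ be the diameter of $X$, and let $\eps\Gamma\le2$. If $e(x)\ne0$, then by \eqref{eq.point} the two smallest distances $r_n\le r_m$ differ by at most $\eps\Gamma$. Here we take $n$ to be the winner for $w=0$. From $4\le\|r_n\omega_n-r_m\omega_m\|\le r_n\|\omega_n-\omega_m\|+2$ we get $r\ge1$ and $\|\omega_n-\omega_m\|\ge2/\Gamma$. Thus $x\in\mathtt{F}_{K\eps}(0)$ with $K\coloneqq\Gamma/\delta(2/\Gamma)$. Once $K\eps\le1$, Proposition~\ref{prop.shell} and $|e|\le\Gamma$ give the upper bound.

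For the lower bound, let $y_n<y_m$ now be two consecutive label values, with gap $\Lambda$. Choose a ball $B$ and a translate $B+v$ contained in $\{r_n<1\}$ and $\{r_m<1\}$ respectively. We have just seen that $e=0$ where $r<1$. So, for each $z\in B$, the $L$-Lipschitz function $\fnsm$ passes from $y_n$ to $y_m$ along the segment $[z,z+v]\subset X$. Its values lie in the middle third of $[y_n,y_m]$ on a length of at least $\Lambda/(3L)$, and there $|e|\ge\Lambda/3$. Integrating over a cross-section of $B$ gives the claim. \QEDB
\bigbreak

For $p>q+1$, the slower rate of Theorem~\ref{th.lp} is therefore invisible in the asymptotics of any single dataset. Lastly, the univariate problem can be solved exactly.

\begin{proposition}
\label{prop.uni}
If $d=1$, then $\mathcal{E}_q(\eps)=\eps^{1/q}$.
\end{proposition}

\PROOF
We may take the norm to be the absolute value and sort the samples. Because $L\ge L^\star$, only $x_n$ and $x_{n+1}$ are needed to evaluate $\overline f$ and $\underline f$ on $[x_n,x_{n+1}]$, and $e=0$ outside $[x_1,x_N]$. By \eqref{eq.two},
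\begin{equation*}
\int_{x_n}^{x_{n+1}}|e|^q\,dx=\frac{\eps\,|y_{n+1}-y_n|^{q+1}}{2^q(q+1)}\le\frac{\eps\,(x_{n+1}-x_n)^{q+1}}{2^q(q+1)}=\eps\int_{x_n}^{x_{n+1}}r^q\,dx.
\end{equation*}
Summing over $n$ gives the upper bound. It is attained by $f(x)=x$ sampled at the endpoints of $X$. \QEDB

\section{Discussion}

Theorem~\ref{th.lp} gives a quantitative meaning to a loose Lipschitz estimate. For a fixed $\ell_p$ norm and a small tolerance $\eta$, a safety factor $L/L^\star$ of order $d\,\eta^{-\max\{2,p-1\}}$ is necessary and sufficient for the relative $\mathcal{L}^2$ discrepancy to be below $\eta$ on all datasets. The prediction errors of the two models then differ by at most $\eta L^\star\|r\|_2$, however many samples are collected. On the other hand, for every norm there are datasets on which a safety factor of order $d$ leaves the models a constant relative distance apart.

Apart from \cite{mj}, the closest estimate we know is \cite[Corollary 2.2]{carlier}. For a Lipschitz convex function and $q>1$, it bounds the integral of the $q$-th power of the oscillation of the subdifferential over balls of radius $\eta$ by a multiple of $\eta$. The Euclidean nearest point map is a subgradient of such a function, so that result already points to the exponent $1/q$ for $p=2$ and $q>1$. Its constant blows up as $q\to1$ and does not reflect the density of the samples, and the underlying convexity is not available for general norms.

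Some ingredients of our proofs have well-known relatives. Uniform convexity is used to control Voronoi cells in \cite{reem}, and the length of the rays from a set to its medial axis is central in \cite{merigot}. Randomly shifted grids at all scales are a standard tool in geometric algorithms \cite{arora}. Conditioning on all weights but one is the device behind the isolation lemma \cite{mvv}, where it shows that ties are unlikely; we use it to bound their probability from below. The role of the weights \eqref{eq.w} is to treat all magnitudes of $e$ with a single application of Proposition~\ref{prop.shell}. Treating each magnitude separately, as in Theorem~\ref{th.euclid}, would cost a logarithm at the critical exponent $q=\max\{1,p-1\}$.

Our analysis has some limits. For a general norm, the dependence on the dimension is determined only within the factor $d^{1/q}$. For the $\ell_p$ norms, the constants are absolute when $p\ge2$, but we have not matched their growth as $p\to1$. Noisy labels are covered if $L^\star$ is replaced by the Lipschitz constant of the observed data, which can be large when samples are close.

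\section{Numerical example}

We first show, in closed form, that \cite[Theorem 1]{mj} does not extend to all $\ell_p$ norms. Take $X=[-1,2]^2$ with the $\ell_1$ norm and $f(u,v)=u+v$, so that $L^\star=1$. Sample it at $x_1=(0,0)$ and $x_2=(1,1)$. By \eqref{eq.two}, $|e|=(1-Lt)_+$ with $t=|r_1-r_2|/2$.

Divide $X$ into nine unit squares. On the corner squares $[1,2]\times[-1,0]$ and $[-1,0]\times[1,2]$ we have $t=0$, and on the other two corner squares $t=1$. On each of the four side squares $t$ is uniformly distributed on $[0,1]$, and on the central square it has density $2(1-t)$. Adding up,
\begin{equation*}
\|\fnn-\fnsm\|_2^2=2+\frac2L-\frac1{6L^2},\qquad L\ge1,
\end{equation*}
for every selection rule. For $L=2$, $4$ and $16$, the norm is approximately $1.72$, $1.58$ and $1.46$, and its limit is $\sqrt2$. On the two squares of ties, NSM averages the labels while NN has to pick one. The $\ell_1$ and $\ell_\infty$ planes are isometric, so the example covers $p=\infty$ as well.

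Consider next the Euclidean experiment of \cite{mj}, where $f(u,v)=\cos u+\sin v$ on $[0,10]^2$ and $L^\star=\sqrt2$. With $d=q=2$, Theorem~\ref{th.euclid} reads
\begin{equation*}
\frac{\|\fnn-\fnsm\|_2}{L^\star\|r\|_2}\le\left(\frac{2\sqrt2}{L-\sqrt2}\right)^{1/2}.
\end{equation*}
The right-hand side is below $0.45$ for $L=16$ and below $0.32$ for $L=30$. These values hold for the thirty samples drawn there, and equally for any other number and placement of samples.

\section{Conclusion}

The worst-case speed at which NSM approaches the nearest neighbor regressor is determined by the modulus of convexity of the input norm. Convergence in $\mathcal{L}^q$ is uniform over datasets exactly for the strictly convex norms. For the $\ell_p$ norms with $1<p<\infty$, the relevant parameter is $dL^\star/L$ and the optimal exponent is $1/\max\{q,p-1\}$. For the $\ell_1$ and $\ell_\infty$ norms, ties can occupy positive volume, and the two models may then stay apart however loose the estimate is.

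\begin{thebibliography}{99}

\bibitem{milanese} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, no. 6, pp. 957--975, 2004.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol. 40, pp. 837--842, 1934.

\bibitem{beliakov} G. Beliakov, ``Interpolation of Lipschitz functions,'' \emph{Journal of Computational and Applied Mathematics}, vol. 196, pp. 20--44, 2006.

\bibitem{calliess} J.-P. Calliess, ``Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control,'' arXiv:1701.00178.

\bibitem{huang} J. W. Huang, S. Roberts, and J.-P. Calliess, ``Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise,'' arXiv:2310.07039, 2023.

\bibitem{hong} R. Hong, H. Ghoukasian, and A. Kratsios, ``A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations,'' arXiv:2609.03129, 2026.

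\bibitem{mj} E. T. Maddalena and C. N. Jones, ``NSM converges to a k-NN regressor under loose Lipschitz estimates,'' \emph{IEEE Control Systems Letters}, 2020; arXiv:2003.09870.

\bibitem{luxburg} U. von Luxburg and O. Bousquet, ``Distance-based classification with Lipschitz functions,'' \emph{Journal of Machine Learning Research}, vol. 5, pp. 669--695, 2004.

\bibitem{reem} D. Reem, ``The geometric stability of Voronoi diagrams with respect to small changes of the sites,'' arXiv:1103.4125, 2011.

\bibitem{bansil} M. Bansil and J. Kitagawa, ``Quantitative stability in the geometry of semi-discrete optimal transport,'' arXiv:2002.02022, 2020.

\bibitem{chazal} F. Chazal, D. Cohen-Steiner, and Q. M\'erigot, ``Boundary measures for geometric inference,'' \emph{Foundations of Computational Mathematics}, vol. 10, pp. 221--240, 2010.

\bibitem{carlier} G. Carlier, A. Delalande, and Q. M\'erigot, ``Quantitative stability of the pushforward operation by an optimal transport map,'' arXiv:2401.01088, 2024.

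\bibitem{nordlander} G. Nordlander, ``The modulus of convexity in normed linear spaces,'' \emph{Arkiv f\"or Matematik}, vol. 4, pp. 15--17, 1960.

\bibitem{figiel} T. Figiel, ``On the moduli of convexity and smoothness,'' \emph{Studia Mathematica}, vol. 56, pp. 121--155, 1976.

\bibitem{guirao} A. J. Guirao and P. H\'ajek, ``On the moduli of convexity,'' \emph{Proceedings of the American Mathematical Society}, vol. 135, pp. 3233--3240, 2007.

\bibitem{clarkson} J. A. Clarkson, ``Uniformly convex spaces,'' \emph{Transactions of the American Mathematical Society}, vol. 40, pp. 396--414, 1936.

\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Inventiones Mathematicae}, vol. 115, pp. 463--482, 1994.

\bibitem{merigot} Q. M\'erigot, ``Size of the medial axis and stability of Federer's curvature measures,'' arXiv:1001.2961, 2010.

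\bibitem{arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{Journal of the ACM}, vol. 45, no. 5, pp. 753--782, 1998.

\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, pp. 105--113, 1987.

\end{thebibliography}

\end{document}
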